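\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{TK}{Trotter--Kato theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fC}{\mathfrak C}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Galerkin approximations of value functions: A short proof]
{Galerkin approximations of value functions in Hilbert spaces:
A short convergence proof for compact control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chekroun, Kr\"oner and Liu proved that the value functions of Galerkin
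approximations to a semilinear optimal control problem in a Hilbert space
converge, for each initial state, uniformly in the initial time. We give a short
proof of their theorem. It rests on one inequality, which bounds the error at
Galerkin level $N$ in terms of the error at a fixed level $m$. We assume a stable
and consistent approximation of the linear part, a nonlinearity and a state cost
that are Lipschitz on bounded sets, controls that range over a compact set and
enter continuously, and uniform a priori bounds on the states. The original
theorem also assumes uniform decay of the residual energy and existence of
minimizers. Neither is needed, and the first follows from the other assumptions.
We apply the result to Galerkin--Koornwinder approximations of scalar delay
equations with a globally Lipschitz nonlinearity in the current state and a
distributed delay.

\bigskip
\noindent\textbf{Key words and phrases.} Optimal control; Value functions;
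Galerkin approximations; Trotter--Kato theorem; Delay differential equations
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

To solve an optimal control problem for an evolution equation numerically, one
usually begins by replacing the state space with a finite-dimensional subspace.
One then needs to know that the reduced optimal costs approach the true one. For
linear equations this question is classical; see \cite{Gibson79,BK84} for
quadratic costs and Ferretti \cite{Ferretti97} for more general ones. Chekroun,
Kr\"oner and Liu \cite{CKL17} extended Ferretti's approach to semilinear equations
\[
\frac{\mathrm dy}{\mathrm dt}=Ly+F(y)+\fC(u(t)),\qquad y(0)=x,
\]
in a Hilbert space $\cH$, with controls taking values in a compact set. Their main
result \cite[Theorem~2.2]{CKL17} is the convergence of the Galerkin value
functions.\footnote{Statements in \cite{CKL17,CKL18} are numbered as in the arXiv
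versions.} This article gives a simpler proof of that result, from fewer
assumptions.

As in \cite{Ferretti97,CKL17}, the task is to show that the Galerkin states $y_N$
converge uniformly over time and over the set $\Uad$ of admissible controls:
\begin{equation}\label{goal}
\varepsilon_N:=\sup_{u\in\Uad}\,\sup_{t\in[0,T]}
\|y_N(t;x,u)-y(t;x,u)\|\longrightarrow0 .
\end{equation}
The Trotter--Kato theorem makes the linear flows converge uniformly on compact
sets. The difficulty is that these flows act on the vectors $F(y(t;x,u))$, which
are not known in advance to stay in a compact set as $u$ varies. In \cite{CKL17}
this is handled by an additional hypothesis on the residual energy,
\begin{equation}\label{A7}\tag{\textbf{A7}}
\lim_{N\to\infty}\,\sup_{u\in\Uad}\,\sup_{t\in[0,T]}
\|(\Id-\Pi_N)\,y(t;x,u)\|=0,
\end{equation}
where $\Pi_N$ is the Galerkin projector. The proof there derives a Gronwall
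estimate for each control (Lemma~2.1) and transfers \eqref{A7} from $y$ to $F(y)$
by a mode splitting and a covering argument (Lemma~2.4). It then reaches
\eqref{goal} by a second splitting and two more covering arguments (Theorem~2.1).
In applications, \eqref{A7} has to be checked separately. This is done under
spectral conditions on $L$ in \cite[Sect.~2.7]{CKL17}, and is left open for delay
equations in \cite[Sect.~2.3.1]{CKL18}.

Our observation is that the scheme supplies its own compact sets. At a fixed level
$m$, all the Galerkin states $y_m(t;x,u)$ lie in one finite-dimensional ball. We
therefore let the linear flows act on $F(y_m)$ in place of $F(y)$. The price is the
error at level $m$, another term of the very sequence we are estimating. With a
suitable exponential weight in time, the errors $a_N$ satisfy
\begin{equation}\label{key_intro}
a_N\le \tfrac12a_m+\tfrac14a_N+o(1)\qquad
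\text{as $N\to\infty$, for each fixed $m$.}
\end{equation}
A bounded nonnegative sequence with this property tends to zero, and \eqref{goal}
follows. No estimate of high modes and no compactness property of the exact
trajectories is required. Indeed \eqref{A7} becomes a consequence of the other
assumptions of the theorem.

The remaining ingredients are known. The exponential weight is Bielecki's
\cite{Bielecki56}. For a single trajectory, deducing convergence of mild solutions
from convergence of semigroups by a contraction estimate is standard; see the
discussion in \cite{BoK18}. The passage from \eqref{goal} to the value functions
follows \cite{Ferretti97,CKL17}. Closest in spirit to the removal of \eqref{A7}
are the compactness theorems for reachable sets of bilinear and control-affine
systems \cite{BMS82,BCC19,Dirr21}. In \cite{BCC19,Dirr21}, trajectories are
approximated uniformly by Dyson sums or Picard iterates, whose ranges are shown to
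be relatively compact by induction. Adapting that method would give another route
to \eqref{A7}, as a separate stage before the convergence proof. Showing that a
quantity is at most a fraction of itself is also familiar from measures of
noncompactness \cite{Darbo55}. What we add is the comparison of two Galerkin
levels in \eqref{key_intro}, which makes a separate compactness stage unnecessary.

The setting is described in Sect.~\ref{S_prelim} and the linear convergence is
recalled in Sect.~\ref{S_linear}. We prove \eqref{goal} in Sect.~\ref{S_states},
the main theorem in Sect.~\ref{S_values}, and \eqref{A7} in Sect.~\ref{S_A7}.
Section~\ref{S_DDE} treats delay equations, and Sect.~\ref{S_remarks} discusses the
scope of the argument. Appendix~\ref{S_TK} reproduces a classical proof of the
Trotter--Kato theorem, the only approximation result that we use.

\section{Galerkin approximations of states and value functions: Convergence results}

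\subsection{Preliminaries}\label{S_prelim}

Let $\cH$ and $V$ be separable Hilbert spaces, and let $\|\cdot\|$ denote the norm
of $\cH$ as well as the associated operator norm. We are given a linear operator
$L:D(L)\subset\cH\to\cH$, a map $F:\cH\to\cH$ and a \emph{continuous} map
$\fC:V\to\cH$. The state equation on $[0,T]$ is
\begin{equation}\label{IVP}
\frac{\mathrm dy}{\mathrm dt}=Ly+F(y)+\fC(u(t)),\qquad y(0)=x\in\cH .
\end{equation}
Let $\cH_N\subset D(L)$, $N\ge1$, be finite-dimensional subspaces whose orthogonal
projectors satisfy $\Pi_Nz\to z$ for every $z\in\cH$. With the bounded operators
$L_N:=\Pi_NL\Pi_N$, the Galerkin system in $\cH_N$ is
\begin{equation}\label{GIVP}
\frac{\mathrm dy_N}{\mathrm dt}=L_Ny_N+\Pi_NF(y_N)+\Pi_N\fC(u(t)),
\qquad y_N(0)=\Pi_Nx .
\end{equation}
We put $S_N(t):=e^{tL_N}\Pi_N$. Our assumptions keep the labels they have in
\cite{CKL17}.
\begin{itemize}
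\item[\textbf{(A0)}] $L$ generates a $C_0$-semigroup $S(t)$ on $\cH$.
\item[\textbf{(A1)}] There are $M\ge1$ and $\omega\ge0$ such that $\|S(t)\|$ and
$\|S_N(t)\|$ are at most $Me^{\omega t}$ for all $t\ge0$ and $N\ge1$.
\item[\textbf{(A2)}] $L_N\phi\to L\phi$ for all $\phi$ in a core of $L$, that is,
in a subspace that is dense in $D(L)$ for the graph norm.
\item[\textbf{(A3)}] $F$ is Lipschitz on bounded sets.
\item[\textbf{(A5)}] $\Uad$ consists of the measurable $u:[0,T]\to V$ with
$u(t)\in U$ a.e., where $U\subset V$ is nonempty and compact.
\item[\textbf{(A6)}] For every $T>0$, $x\in\cH$, $u\in\Uad$ and $N\ge1$, problems
\eqref{IVP} and \eqref{GIVP} have unique mild solutions $y(\cdot\,;x,u)$ and
$y_N(\cdot\,;x,u)$ on $[0,T]$. Their values lie in a closed ball $\fB\subset\cH$
centered at the origin, which may depend on $T$ and $x$ but not on $u$ or $N$.
\end{itemize}
Here mild solutions are continuous functions that satisfy
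\begin{equation}\label{mild}
\begin{aligned}
y(t)&=S(t)x+\int_0^tS(t-s)f(s)\dd s, & f&:=F(y)+\fC(u),\\
y_N(t)&=S_N(t)x+\int_0^tS_N(t-s)f_N(s)\dd s,\quad & f_N&:=F(y_N)+\fC(u).
\end{aligned}
\end{equation}
Throughout, $M_T:=Me^{\omega T}$.

\begin{rem}\label{R_compare}
Each assumption is implied by its namesake in \cite{CKL17}. There, \textbf{(A1)}
bounds an extension to $\cH$ of the flow $e^{tL_N}|_{\cH_N}$, and composing that
extension with $\Pi_N$ gives $S_N(t)$. Assumption \textbf{(A2)} is imposed there on
all of $D(L)$. The controls are also required to lie in $L^q(0,T;V)$, which is
automatic since $U$ is bounded.
\end{rem}

\subsection{Convergence of the linear flows: Uniformity on compact sets}
\label{S_linear}

Like \cite{CKL17}, we start from the following textbook result
\cite[Chap.~3, Thm.~4.5]{Pazy83}; see also Appendix~\ref{S_TK}.

\begin{TK}
Let $L$ generate a $C_0$-semigroup $S(t)$ on $\cH$, and let $L_N$ be bounded
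operators with $\|e^{tL_N}\|\le M'e^{\omega t}$ for all $N\ge1$ and $t\ge0$. If
$L_N\phi\to L\phi$ on a core of $L$, then for each $z\in\cH$ we have
$e^{tL_N}z\to S(t)z$ uniformly in $t\in[0,T]$.
\end{TK}

\begin{lem}\label{L_linear}
Under \textup{\textbf{(A0)}--\textbf{(A2)}}, every nonempty compact set
$K\subset\cH$ satisfies
\[
\delta_N(K):=\sup_{z\in K}\,\sup_{t\in[0,T]}\|S_N(t)z-S(t)z\|\longrightarrow0 .
\]
\end{lem}

\begin{proof}
Since $e^{tL_N}=S_N(t)+(\Id-\Pi_N)$, the Trotter--Kato theorem applies with
$M'=M+1$. As $\Pi_Nz\to z$, it gives the claim for finite $K$. In general, take a
finite $\eta$-net $K'$ of $K$. Then $\delta_N(K)\le\delta_N(K')+2M_T\eta$, and
$\eta>0$ is arbitrary.
\end{proof}

\subsection{Convergence of the states: Uniformity in the control}\label{S_states}

We come to the comparison of two Galerkin levels.

\begin{thm}\label{T_states}
Under \textup{\textbf{(A0)}--\textbf{(A3)}}, \textup{\textbf{(A5)}} and
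\textup{\textbf{(A6)}}, the uniform convergence \eqref{goal} holds for every
$x\in\cH$.
\end{thm}

\begin{proof}
Let $\ell>0$ be a Lipschitz constant of $F$ on $\fB$, let $\lambda:=4M_T\ell$, and
set
\[
a_N:=\sup_{u\in\Uad}\,\sup_{t\in[0,T]}e^{-\lambda t}\,\|y_N(t;x,u)-y(t;x,u)\| .
\]
By \textbf{(A6)} the sequence $(a_N)$ is bounded, and the forcing terms in
\eqref{mild} satisfy
\begin{equation}\label{forcing}
\|f_k(s)-f(s)\|\le\ell e^{\lambda s}a_k\qquad\text{for all }k\ge1 .
\end{equation}

Fix $m\ge1$. The sets $\fB\cap\cH_m$ and $U$ are compact, and hence so is
\[
K_m:=\{x\}\cup\bigl(F(\fB\cap\cH_m)+\fC(U)\bigr).
\]
Whatever the control, $f_m(s)\in K_m$ for a.e.\ $s$. Subtracting the two equations
in \eqref{mild} and writing $\Delta_N:=S_N-S$, we have
\begin{align*}
y_N(t)-y(t)={}&\Delta_N(t)x+\int_0^t\Delta_N(t-s)f_m(s)\dd s\\
&+\int_0^t\Delta_N(t-s)\bigl(f(s)-f_m(s)\bigr)\dd s\\
&+\int_0^tS_N(t-s)\bigl(f_N(s)-f(s)\bigr)\dd s .
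\end{align*}
The first line on the right has norm at most $(1+T)\delta_N(K_m)$. In the other two
we use \eqref{forcing}, the bounds $\|\Delta_N\|\le2M_T$ and $\|S_N\|\le M_T$ on
$[0,T]$, and $M_T\ell\int_0^te^{\lambda s}\dd s\le\frac14e^{\lambda t}$. Their norms
are thus at most $\frac12e^{\lambda t}a_m$ and $\frac14e^{\lambda t}a_N$.
Multiplying by $e^{-\lambda t}$ and taking the supremum over $t$ and $u$ gives
\begin{equation}\label{key}
a_N\le(1+T)\,\delta_N(K_m)+\tfrac12a_m+\tfrac14a_N .
\end{equation}

Let $a:=\limsup_Na_N<\infty$. By Lemma~\ref{L_linear}, letting $N\to\infty$ in
\eqref{key} yields $a\le\frac12a_m+\frac14a$ for every $m$. Letting $m\to\infty$
yields $a\le\frac34a$. Hence $a=0$, and $\varepsilon_N\le e^{\lambda T}a_N\to0$.
\end{proof}

\subsection{Convergence of the value functions: Main result}\label{S_values}

The running costs $\mathcal G:\cH\to\R^+$ and $\mathcal E:V\to\R^+$ are subject to
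the same conditions as in \cite{CKL17}:
\begin{itemize}
\item[\textbf{(C1)}] $\mathcal G$ is Lipschitz on bounded sets and $\mathcal E$ is
continuous.
\end{itemize}
For $t\in[0,T)$, let $\Uad[t,T]$ be the set of restrictions of admissible controls
to $[t,T]$. For $u\in\Uad[t,T]$, let $y_{t,x}(\cdot\,;u)$ and
$y^N_{t,x}(\cdot\,;u)$ solve the equations in \eqref{IVP} and \eqref{GIVP} on
$[t,T]$, starting at time $t$ from $x$ and $\Pi_Nx$ respectively. The cost
functionals are
\begin{align*}
J_{t,x}(u)&:=\int_t^T\bigl[\mathcal G(y_{t,x}(s;u))+\mathcal E(u(s))\bigr]\dd s,\\
J^N_{t,x}(u)&:=\int_t^T\bigl[\mathcal G(y^N_{t,x}(s;u))+\mathcal E(u(s))\bigr]\dd s,
\end{align*}
and the value functions are
\[
v(t,x):=\inf_{u\in\Uad[t,T]}J_{t,x}(u),\qquad
v_N(t,\Pi_Nx):=\inf_{u\in\Uad[t,T]}J^N_{t,x}(u).
\]
Both are finite, and both are set equal to $0$ at $t=T$.

\begin{thm}\label{T_main}
Under \textup{\textbf{(A0)}--\textbf{(A3)}}, \textup{\textbf{(A5)}},
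\textup{\textbf{(A6)}} and \textup{\textbf{(C1)}}, every $x\in\cH$ satisfies
\begin{equation}\label{values}
\lim_{N\to\infty}\,\sup_{t\in[0,T]}|v_N(t,\Pi_Nx)-v(t,x)|=0 .
\end{equation}
\end{thm}

\begin{proof}
Let $t<T$ and $u\in\Uad[t,T]$. Define $\tilde u\in\Uad$ to be $u(t+\cdot)$ on
$[0,T-t]$ and a fixed element of $U$ afterwards. Since $L$, $F$ and $\fC$ do not
depend on time, uniqueness gives
\[
y_{t,x}(s;u)=y(s-t;x,\tilde u),\qquad y^N_{t,x}(s;u)=y_N(s-t;x,\tilde u),
\qquad s\in[t,T].
\]
These two states therefore lie in $\fB$, at distance at most $\varepsilon_N$ from
each other. The terms in $\mathcal E$ cancel in $J^N_{t,x}(u)-J_{t,x}(u)$, so
\[
|v_N(t,\Pi_Nx)-v(t,x)|\le\sup_{u\in\Uad[t,T]}|J^N_{t,x}(u)-J_{t,x}(u)|
\le T\Lip(\mathcal G|_{\fB})\,\varepsilon_N .
\]
The right side does not depend on $t$ and tends to zero by Theorem~\ref{T_states}.
\end{proof}

By Remark~\ref{R_compare}, Theorem~\ref{T_main} contains
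\cite[Theorem~2.2]{CKL17}. We have not used \eqref{A7}, the existence of minimizers,
the convexity of $U$, or the normalization $\fC(0)=0$, all of which are assumed
there.

\subsection{Redundancy of Assumption (A7)}\label{S_A7}

The residual energy can now be estimated by the Galerkin error.

\begin{cor}\label{C_A7}
The assumptions of Theorem~\ref{T_states} imply \eqref{A7} for every $x\in\cH$.
\end{cor}

\begin{proof}
The point of $\cH_N$ nearest to $y(t)$ is $\Pi_Ny(t)$, and $y_N(t)\in\cH_N$. Hence
$\|(\Id-\Pi_N)y(t)\|\le\|y(t)-y_N(t)\|\le\varepsilon_N$.
\end{proof}

\begin{rem}
In Theorem~\ref{T_states} and Corollary~\ref{C_A7}, compactness of $U$ cannot be
weakened to boundedness. Take $\cH=V=\ell^2$ with its standard basis
$(\mathbf e_k)$ and $\cH_N=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_N\}$.
Let $L=0$, $F=0$, $\fC=\Id$, $x=0$, and let $U$ be the closed unit ball. The control
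$u\equiv\mathbf e_{N+1}$ gives $y_N\equiv0$ and $y(t)=t\,\mathbf e_{N+1}$. For
noncompact $U$, conditions such as those of \cite[Sect.~2.7]{CKL17} thus keep their
role.
\end{rem}

\section{Application to optimal control of delay differential equations}
\label{S_DDE}

Galerkin approximations of delay equations by Koornwinder polynomials were
introduced in \cite{CGLW16} and applied to optimal control in \cite{CKL18}. In
\cite[Sect.~2.3.1]{CKL18}, the unverified condition \eqref{A7} is what prevents the
authors from concluding \eqref{values}. Corollary~\ref{C_A7} removes this obstacle
whenever its assumptions hold. We check them for the scalar equation
\begin{equation}\label{DDE}
w'(t)=b\,w(t-\tau)+g\Bigl(w(t),\int_{t-\tau}^tw(s)\dd s\Bigr)+u(t),
\end{equation}
where $\tau>0$, $b\in\R$ and $g:\R^2\to\R$.

Take $V=\R$ and $\cH=L^2(-\tau,0)\times\R$, with
$\|(\varphi,\gamma)\|^2=\frac1\tau\int_{-\tau}^0\varphi^2+\gamma^2$. Equation
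\eqref{DDE} has the form \eqref{IVP} with
\begin{gather*}
D(L)=\{(\varphi,\varphi(0)):\varphi\in H^1(-\tau,0)\},\qquad
L(\varphi,\varphi(0))=(\varphi',\,b\varphi(-\tau)),\\
F(\varphi,\gamma)=\Bigl(0,\,g\Bigl(\gamma,\int_{-\tau}^0\varphi\Bigr)\Bigr),
\qquad \fC(u)=(0,u).
\end{gather*}
The first $N$ Koornwinder basis vectors span
\[
\cH_N=\{(p,p(0)):p\text{ is a polynomial of degree less than }N\}.
\]

\begin{cor}
Let $g$ be globally Lipschitz, let $U\subset\R$ be nonempty and compact, and let the
costs satisfy \textup{\textbf{(C1)}}. Then the Galerkin--Koornwinder approximations
of \eqref{DDE} satisfy \eqref{goal}, \eqref{A7} and \eqref{values} for every
$x\in\cH$.
\end{cor}

\begin{proof}
Assumption \textbf{(A0)} is classical \cite[Thm.~2.4.6]{CZ95}. Stability and
consistency of the scheme are studied in \cite[Sect.~4.2]{CGLW16}; the forms needed
here can be checked directly. For $\phi=(\varphi,\varphi(0))\in D(L)$,
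\[
\langle L\phi,\phi\rangle
=\frac{\varphi(0)^2-\varphi(-\tau)^2}{2\tau}+b\,\varphi(-\tau)\varphi(0)
\le\omega\|\phi\|^2,\qquad \omega:=\frac1{2\tau}+\frac{\tau b^2}2 .
\]
Since $\langle L_N\phi,\phi\rangle=\langle L\phi,\phi\rangle$ on $\cH_N$, this gives
\textbf{(A1)} with $M=1$.

Polynomials are dense in $H^1(-\tau,0)$, so the increasing union $\bigcup_N\cH_N$ is
a core of $L$. In particular it is dense in $\cH$, and $\Pi_N\to\Id$ strongly. For
$\phi$ in this core and $N$ large, $L_N\phi=\Pi_NL\phi$, which tends to $L\phi$.
This is \textbf{(A2)}.

Finally, $F$ is globally Lipschitz. This gives \textbf{(A3)} and, by Picard
iteration, unique global solutions of \eqref{mild}. As $\fC(U)$ is bounded,
Gronwall's inequality bounds these solutions on $[0,T]$ independently of $u$ and
$N$, which is \textbf{(A6)}. Theorems~\ref{T_states} and~\ref{T_main} and
Corollary~\ref{C_A7} now apply.
\end{proof}

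\section{Concluding remarks}\label{S_remarks}

1. Besides the a priori bound, the proof of Theorem~\ref{T_states} uses two
properties of the scheme: each $S_N(t)$ maps into a finite-dimensional space
independent of $t$, and $S_N(t)\to S(t)$ strongly, uniformly on $[0,T]$ and with
uniformly bounded norms. The inner product plays no role in that proof, and the
spaces $\cH_N$ need not be nested.

2. The argument is qualitative. To extract a rate from \eqref{key} one would need
quantitative bounds on $\delta_N(K_m)$. It therefore does not replace the error
estimates of \cite[Sect.~2.6]{CKL17}.

3. As in \cite{CKL17}, the map $F$ must be Lipschitz on bounded subsets of $\cH$
itself. Advection terms that lose derivatives, and nonlinear functions of a discrete
delay, are not covered.

\appendix
\section{Proof of the Trotter--Kato theorem}\label{S_TK}

For completeness we include a form of the classical resolvent argument; compare
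\cite[Chap.~3, Sect.~4]{Pazy83}. Give $D(L)$ the graph norm and fix $\mu>\omega$.
Taking the Laplace transform of $e^{tL_N}$ shows that
$\|(\mu-L_N)^{-1}\|\le M'/(\mu-\omega)$. The operators
\[
Q_N:=(\mu-L_N)^{-1}(\mu-L):D(L)\to\cH
\]
are therefore uniformly bounded. On the core,
$Q_N\phi-\phi=(\mu-L_N)^{-1}(L_N-L)\phi\to0$. By uniform boundedness,
$Q_N\phi\to\phi$ in $\cH$ for all $\phi\in D(L)$, uniformly on compact subsets of
$D(L)$.

Let $\phi\in D(L^2)$. On $D(L^2)$ we have $Q_NL-L_NQ_N=(Q_N-\Id)(L-\mu)$, so
differentiating $s\mapsto e^{(t-s)L_N}Q_NS(s)\phi$ gives
\[
Q_NS(t)\phi-e^{tL_N}Q_N\phi
=\int_0^te^{(t-s)L_N}(Q_N-\Id)S(s)(L-\mu)\phi\dd s .
\]
The orbits of $\phi$ and of $(L-\mu)\phi$ under $S(s)$, $0\le s\le T$, are compact
in $D(L)$. Hence, uniformly in $t\in[0,T]$, the right side tends to zero and the
left side differs from $S(t)\phi-e^{tL_N}\phi$ by a quantity tending to zero. This
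proves the theorem for $z\in D(L^2)$. The general case follows because $D(L^2)$ is
dense in $\cH$ and the semigroups are uniformly bounded on $[0,T]$. \qed

\end{document}
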